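\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbx}{\mathbb{X}}
\newcommand{\NE}{\operatorname{NE}}
\newcommand{\eNE}{\epsilon\NE}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp size bounds for approximating the set of Nash equilibria\\ under curved shared constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
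\maketitle

\begin{abstract}
In~\cite{FHR}, the Nash equilibria of a game with jointly convex costs are enclosed in a set of $\epsilon$-approximate equilibria that is a finite union of polytopes, intersected with the feasible set. The method requires polyhedral or independent constraints.

We determine how many polytopes such an enclosure needs, for Lipschitz costs and in fixed dimension. Let $d$ be the total number of decision variables and $n$ the smallest number controlled by one player. For polyhedral or independent constraints, the worst case is of order $\epsilon^{-d/2}$. For every set defined by one smooth, strongly convex constraint, such as an ellipsoid, it is of order $\epsilon^{-\max\{d/2,\,d-n-1\}}$. This upper bound extends to finite systems of such constraints and linear ones. The lower bound $\epsilon^{-(d-n-1)}$ holds for linear costs and arbitrary convex pieces. For piecewise linear costs on small, $\epsilon$-dependent perturbations of an ellipsoid, it even holds for the number of connected components. Without strong convexity, the worst case is still of order $1/\epsilon$ for every planar convex body, but in dimension three the number of pieces can grow arbitrarily fast or be infinite.
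\end{abstract}

\section{Introduction}
A \emph{Nash equilibrium}~\cite{nash1951} is a joint strategy from which no player can profitably deviate alone. When $N\ge2$ players share a convex constraint set $\bbx$, as in~\cite{rosen65}, there is often a continuum of equilibria, and one would like to describe all of them.

Building on the characterization of equilibria as Pareto optimal points in~\cite{FR23}, Feinstein, Hey and Rudloff~\cite{FHR} construct, for jointly convex costs $f$, a set $X$ lying between the exact and the $\epsilon$-approximate equilibria:
\begin{equation}\label{eq:sandwich}
\NE(f,\bbx)\subseteq X\subseteq\eNE(f,\bbx).
\end{equation}
Their $X$ is a finite union of polytopes, intersected with $\bbx$. They assume that $\bbx$ is a polytope or a product of individual strategy sets, and note in~\cite[Remark~4.14]{FHR} that their argument may break down otherwise. This excludes, for instance, a shared bound on a variance or on total power. They do not bound the number of polytopes. For non-convex games with box constraints, the set of approximate equilibria is approximated by branch-and-bound in~\cite{KSS}. We are not aware of earlier lower bounds on the size of a set satisfying~\eqref{eq:sandwich}.

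Our aim is to find out how far~\eqref{eq:sandwich} extends to other constraints, and at what price. Let $d$ be the dimension of the joint strategy and $n$ the smallest dimension of an individual strategy. Let $S_\epsilon(\bbx)$ be the number of polytopes needed in the worst case over all jointly convex $1$-Lipschitz costs. For a fixed $\bbx$ with nonempty interior, we prove that, as $\epsilon\to0$,
\[
S_\epsilon(\bbx)\asymp
\begin{cases}
\epsilon^{-d/2}&\text{for polyhedral or independent constraints},\\
\epsilon^{-\max\{d/2,\;d-n-1\}}&\text{for one smooth, strongly convex constraint}.
\end{cases}
\]
The second upper bound holds for all finite systems of linear and smooth, strongly convex constraints (Theorem~\ref{thm:main}).

The exponent $d/2$ is the familiar one for polyhedral approximation of convex functions, see~\cite{BI,Dudley} and, for recent cutting-plane bounds, \cite{Pirani}. A curved constraint raises it exactly when $d>2n+2$. For $N\geq5$ players with one variable each, it rises from $N/2$ to $N-2$. This happens in ordinary games: for $N\ge4$, \emph{every} such game in which the costs fall at a positive rate in the players' own variables needs order $\epsilon^{-(N-2)}$ pieces (Theorem~\ref{thm:monotone}). If the constraint may vary with $\epsilon$ within fixed curvature bounds, then the exponent $d-n-1$ is attained by the number of connected components of $X$, so non-convex pieces do not help either (Theorem~\ref{thm:components}). Section~\ref{sec:ill} shows that no general rate is possible without strong convexity, except in the plane.

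The larger exponent comes from the points at which a player's feasible set shrinks to a singleton. Such points are known to need care: in~\cite{DK}, a Slater-type condition is used to obtain continuity of a regularized regret function. Two further tools are borrowed. Lemma~\ref{lem:packing} is the packing argument of~\cite{BI,Dudley}, written with Minty's parametrization~\cite{Minty}. Counting convex pieces through excluded midpoints is the idea of the midpoint lemma in~\cite{LVZ}. All our bounds count pieces or components. We do not estimate numbers of facets or running times.

\section{Definitions}
Player $i\in\{1,\dots,N\}$ chooses $x_i\in\R^{n_i}$, where $N\geq 2$. We set $d=\sum_i n_i$ and $n=\min_i n_i$. For a vector $x\in\R^d$, we write $x_i$ for the block of player $i$, $x_{i1}$ for the first entry of that block, and $x_{-i}$ for the other blocks. The norm is Euclidean. The shared constraint set $\bbx\subseteq\R^d$ is always a \emph{convex body}, i.e.\ compact and convex with nonempty interior.

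\begin{definition}
A \textbf{convex game} on $\bbx$ is a tuple $f=(f_1,\dots,f_N)$ of convex cost functions $f_i:\R^d\to\R$ that are $1$-Lipschitz on $\bbx$.
\end{definition}

Any other Lipschitz constant is absorbed by rescaling $\epsilon$. Replacing $f_i$ by $\min_{z\in\bbx}(f_i(z)+\norm{\cdot-z})$ does not change it on $\bbx$. Hence, in upper bounds, we may assume that all subgradients of $f_i$ have norm at most $1$. For $x\in\bbx$, let
\[
K_i(x):=\{z\in\bbx\;|\;z_{-i}=x_{-i}\},\qquad v_i(x):=\min\{f_i(z)\;|\;z\in K_i(x)\}.
\]
We call $K_i(x)$ the \emph{section} and $f_i(x)-v_i(x)\ge0$ the \emph{regret} of player $i$ at $x$. With $F:=\sum_if_i$ and $V:=\sum_iv_i$, the total regret $F-V$ is the gap function of Nikaid\^o and Isoda~\cite{NI}.

\begin{definition}
The set $\eNE(f,\bbx)$ of \textbf{$\epsilon$-approximate Nash equilibria} consists of the points of $\bbx$ at which every regret is at most $\epsilon$. The set $\NE(f,\bbx)$ of \textbf{Nash equilibria} consists of those at which every regret is zero.
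\end{definition}

\begin{definition}
An \textbf{$\epsilon$-enclosure} is a set $X$ satisfying~\eqref{eq:sandwich}. A \textbf{piece} is a set $P\cap\bbx$, where $P$ is a polytope. We denote by $S_\epsilon(f,\bbx)\in\mathbb N\cup\{\infty\}$ the least number of pieces whose union is an $\epsilon$-enclosure, and by $S_\epsilon(\bbx)$ its supremum over all convex games $f$ on $\bbx$.
\end{definition}

The output of~\cite[Algorithm~4.8]{FHR} is a finite union of pieces. Our lower bounds allow arbitrary convex sets in place of pieces. We say that a game \emph{needs $s$ convex sets} if no union of fewer than $s$ convex sets is an $\epsilon$-enclosure. This is the case if there are $s$ equilibria none of whose pairwise midpoints lies in $\eNE(f,\bbx)$, or if every $\epsilon$-enclosure has at least $s$ connected components.

Throughout, $\epsilon>0$ is sufficiently small. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they and the threshold for $\epsilon$ depend only on $d$ and on the constraints. We write $\asymp$ for equality up to such constants.

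\section{Enclosures and separated equilibria}
This section applies to every convex body. We first reduce upper bounds to a counting problem.

\begin{definition}
Let $\eta>0$. A vector $p\in\R^d$ is an \textbf{$\eta$-slope} at an equilibrium $x$ if
\begin{equation}\label{eq:slope}
V(z)\ge F(x)+\ip{p}{z-x}-\eta\qquad\text{for all }z\in\bbx .
\end{equation}
If an $\eta$-slope $p(x)$ has been chosen at each point of $E\subseteq\NE(f,\bbx)$, then $Y\subseteq E$ is called \textbf{separated} if $\ip{p(x)-p(x')}{x-x'}>\eta$ for all distinct $x,x'\in Y$.
\end{definition}

Slopes can be built one player at a time. Suppose that $p^1,\dots,p^N\in\R^d$ satisfy
\begin{equation}\label{eq:player}
p^i_i=0,\qquad f_i(z)\ge f_i(x)+\ip{p^i}{z-x}-\eta/N\quad\text{for all }z\in\bbx .
\end{equation}
The right-hand side is constant on the sections of player $i$, so it is also a lower bound for $v_i(z)$. Thus $\sum_ip^i$ is an $\eta$-slope at $x$.

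\begin{lemma}\label{lem:cover}
Let $\eta=\epsilon/4$. If every separated subset of $E$ has at most $s$ elements, then $E$ is covered by at most $s$ pieces contained in $\eNE(f,\bbx)$.
\end{lemma}
\begin{proof}
Choose a box $Q\supseteq\bbx$ and a maximum $\hat F$ of finitely many affine functions with $F-\eta\le\hat F\le F$ on $Q$. Let $\{x^j\}$ be a maximal separated subset of $E$, and consider the polytopes
\[
P_j:=\{z\in Q\;|\;\hat F(z)\le F(x^j)+\ip{p(x^j)}{z-x^j}+2\eta\}.
\]
For $z\in P_j\cap\bbx$, inequality~\eqref{eq:slope} at $x^j$ gives $F(z)\le V(z)+4\eta$. Hence $z\in\eNE(f,\bbx)$.

Now let $x\in E$. By maximality, $\ip{p(x)-p(x^j)}{x-x^j}\le\eta$ for some $j$. Inequality~\eqref{eq:slope} at $x$, with $z=x^j$ and $V(x^j)=F(x^j)$, gives
\[
\hat F(x)\le F(x)\le F(x^j)+\ip{p(x)}{x-x^j}+\eta\le F(x^j)+\ip{p(x^j)}{x-x^j}+2\eta .
\]
Thus $x\in P_j$.
\end{proof}

\begin{lemma}\label{lem:packing}
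Let $A,B>0$ and let $y^j,b^j\in\R^k$, $j=1,\dots,s$, satisfy $\norm{y^j}\le A$, $\norm{b^j}\le B$ and $\ip{b^j-b^l}{y^j-y^l}>\eta$ for $j\ne l$. Then $s\le(1+2\sqrt{AB/\eta})^k$.
\end{lemma}
\begin{proof}
The points $w^j=\sqrt{B/A}\,y^j+\sqrt{A/B}\,b^j$ have norm at most $2\sqrt{AB}$. For $j\ne l$, they satisfy $\norm{w^j-w^l}^2\ge4\ip{b^j-b^l}{y^j-y^l}>4\eta$. The balls of radius $\sqrt\eta$ around them are therefore disjoint, and a comparison of volumes proves the claim.
\end{proof}

These lemmata already settle the case of independent constraints.

\begin{theorem}\label{thm:base}
For every convex body $\bbx$ and every small $\epsilon$, there is a convex game on $\bbx$ all of whose $\epsilon$-enclosures have at least $c\epsilon^{-d/2}$ connected components. If $\bbx=\bbx_1\times\dots\times\bbx_N$ with $\bbx_i\subseteq\R^{n_i}$, then $S_\epsilon(\bbx)\asymp\epsilon^{-d/2}$.
\end{theorem}
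\begin{proof}
After a translation, $\bbx$ lies between the balls of radii $2\rho$ and $R$ around $0$. For $0<s\le1$ and $\Lambda_i=s\Z^{d-n_i}$, define
\[
f_i(x):=\frac1L\Big(\norm{x_{-i}}^2+\max\Big\{-\dist(x_{-i},\Lambda_i)^2,\ \frac{s^2}{8}\Big(\frac{x_{i1}}R-1\Big)\Big\}\Big).
\]
Since $\norm y^2-\dist(y,\Lambda_i)^2=\max_{z\in\Lambda_i}(2\ip zy-\norm z^2)$, the function $f_i$ is convex. It is $1$-Lipschitz on $\bbx$ for $L=2R+\sqrt d+1/R$. On $\bbx$, the second entry of the maximum lies in $[-s^2/4,0]$.

If $x\in s\Z^d\cap\bbx$, then each $f_i$ is constant on $K_i(x)$, so $x$ is an equilibrium. Suppose instead that $\norm x\le\rho$ and that some coordinate of $x$ lies in $s(\Z+\frac12)$. Choose a player $i$ who does not control that coordinate. On $K_i(x)$ the maximum equals its second entry, so decreasing $x_{i1}$ by $\rho$ gains $s^2\rho/(8RL)$. Choose $s$ such that this gain is $2\epsilon$. Then every cube $x+[-s/2,s/2]^d$, $x\in s\Z^d$, that lies in the ball of radius $\rho$ has an equilibrium at its center and no $\epsilon$-approximate equilibrium on its boundary. There are at least $c\epsilon^{-d/2}$ such cubes, and their centers lie in different components of any $\epsilon$-enclosure.

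Now let $\bbx$ be a product and $x$ an equilibrium. The optimality condition of player $i$ gives $g\in\partial f_i(x)$ with $\ip{g_i}{z_i-x_i}\ge0$ for all $z_i\in\bbx_i$. Setting the block $g_i$ to zero yields a vector $p^i$ satisfying~\eqref{eq:player}. So there are $\eta$-slopes of norm at most $N$, and Lemmata~\ref{lem:cover} and~\ref{lem:packing} give the upper bound.
\end{proof}

\section{Curved shared constraints}
We call a differentiable function $h:\R^d\to\R$ \emph{curved} if, for some $0<\mu\le M$,
\begin{equation}\label{eq:curved}
\frac\mu2\norm{z-x}^2\le h(z)-h(x)-\ip{\nabla h(x)}{z-x}\le\frac M2\norm{z-x}^2\qquad\text{for all }x,z\in\R^d.
\end{equation}
Equivalently, $h$ is $\mu$-strongly convex and $\nabla h$ is $M$-Lipschitz. This is the meaning of ``smooth and strongly convex'' in this paper. We write $\nabla_ih$ for the block of $\nabla h$ that belongs to player $i$.

\begin{assumption}\label{ass}
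The convex body $\bbx$ is of the form $\{x\;|\;h_k(x)\le0,\ k=1,\dots,m\}$, where each $h_k$ is affine or satisfies~\eqref{eq:curved}.
\end{assumption}

Polytopes, ellipsoids and their intersections are covered. The active gradients need not be linearly independent. Three difficulties arise in bounding separated sets under Assumption~\ref{ass}.
\begin{itemize}
\item[i)] A player's Lagrange multipliers become unbounded, and may cease to exist, as the section shrinks to a point. In Subsection~\ref{sec:mult} we truncate them at order $1/\epsilon$.
\item[ii)] The truncated slopes are still too large for a direct use of Lemma~\ref{lem:packing}. In Subsection~\ref{sec:deg} we show that multipliers of order $1/r$ occur only on a set covered by $Cr^{-(d-n-1)}$ patches of diameter $r$.
\item[iii)] Applying Lemma~\ref{lem:packing} in dimension $d$ on each patch would lose a logarithm when $d=2n+2$. In Subsection~\ref{sec:patch} we save one dimension by using that a curved constraint is active.
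\end{itemize}

\subsection{Bounding the multipliers}\label{sec:mult}
For $x\in\bbx$, let $J(x)$ index the active curved constraints, and let $\mathcal A(x)$ be the convex cone generated by the gradients of the active affine constraints. Set
\[
W(x):=\conv\{\nabla h_k(x)\;|\;k\in J(x)\}+\mathcal A(x),\qquad a_i(x):=\min_{w\in W(x)}\norm{w_i},\qquad a(x):=\min_ia_i(x).
\]
If $J(x)=\emptyset$, then $W(x)=\emptyset$ and $a_i(x):=\infty$. Otherwise $W(x)$ is a polyhedron, so the minimum is attained. By~\eqref{eq:curved},
\begin{equation}\label{eq:normal}
\ip{w}{z-x}\le-\frac\mu2\norm{z-x}^2\qquad\text{for all }w\in W(x),\ z\in\bbx .
\end{equation}
Taking $z$ at distance at least $\frac12\diam\bbx$ from $x$ gives
\begin{equation}\label{eq:large}
\norm w\ge\tfrac\mu4\diam\bbx\qquad\text{for all }w\in W(x).
\end{equation}

\begin{lemma}\label{lem:mult}
Let Assumption~\ref{ass} hold, let $\eta>0$, and set $\delta=\mu\eta/(2N)$. Every equilibrium $x$ has an $\eta$-slope
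\[
p(x)=g(x)+\sum_{k\in J(x)}\lambda_k(x)\nabla h_k(x)+\xi(x)
\]
with $\norm{g(x)}\le N$, $\xi(x)\in\mathcal A(x)$, $\lambda_k(x)\ge0$ and $\sum_k\lambda_k(x)\le N/\max\{a(x),\delta\}$.
\end{lemma}
\begin{proof}
For each $i$ we find a vector $p^i$ of this form, with $1$ in place of $N$ in both bounds, that satisfies~\eqref{eq:player}. Summing over $i$ then proves the lemma.

First let $a_i(x)\ge\delta$. We claim that some point of $K_i(x)$ satisfies all curved constraints strictly. If $J(x)=\emptyset$, take $x$ itself. Otherwise, let $w^*\in W(x)$ attain $a_i(x)$. Then $\ip{w_i}{w_i^*}\ge\norm{w_i^*}^2>0$ for all $w\in W(x)$. Hence a short step of player $i$ in direction $-w_i^*$ decreases all active curved constraints and increases no active affine one, which proves the claim.

The Karush--Kuhn--Tucker theorem holds for a finite-valued convex program whenever some feasible point satisfies all non-affine constraints strictly~\cite[Theorems~28.2 and~28.3]{Rock}. Apply it to $\min\{f_i(z)\;|\;z\in\bbx,\ z_{-i}=x_{-i}\}$. We obtain $g\in\partial f_i(x)$, $\lambda_k\ge0$ and $\xi\in\mathcal A(x)$ such that $p^i:=g+\sum_{k\in J(x)}\lambda_k\nabla h_k(x)+\xi$ has $p^i_i=0$. As $\ip{p^i-g}{z-x}\le0$ for $z\in\bbx$, inequality~\eqref{eq:player} holds. If $\lambda:=\sum_k\lambda_k$ is positive, then $(p^i-g)/\lambda\in W(x)$. Therefore $a_i(x)\le\norm{g_i}/\lambda\le1/\lambda$, as required.

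Now let $a_i(x)<\delta$, and let $w\in W(x)$ attain $a_i(x)$. Define $g$ by $g_i=-w_i/\delta$ and $g_{-i}=0$, and set $p^i:=g+w/\delta$. Then $\norm g\le1$, $p_i^i=0$, and the multipliers sum to $1/\delta$. For $z\in\bbx$ and $t=\norm{z-x}$, inequality~\eqref{eq:normal} gives
\[
f_i(z)-f_i(x)-\ip{p^i}{z-x}\ge-2t+\frac{\mu t^2}{2\delta}\ge-\frac{2\delta}\mu=-\frac\eta N.\qedhere
\]
\end{proof}

\subsection{Covering the points with large multipliers}\label{sec:deg}
\begin{lemma}\label{lem:deg}
Under Assumption~\ref{ass}, for $0<r\le1$, the set $\{x\in\bbx\;|\;a(x)\le2r\}$ is a union of at most $Cr^{-(d-n-1)}$ sets of diameter at most $r$.
\end{lemma}
\begin{proof}
Fix $i$ and a point $x$ with $a_i(x)\le2r$. Choose $w=w'+\xi\in W(x)$ with $\norm{w_i}\le2r$, where $w'$ is a convex combination of active curved gradients and $\xi\in\mathcal A(x)$. Then $\norm{w'}\le C$, and so $\norm{\xi_i}\le C$. By Carath\'eodory's theorem, $\xi_i$ is a nonnegative combination of linearly independent $i$-blocks of active affine gradients. There are finitely many such families, so the coefficients are at most $C$. Replace $\xi$ by the same combination of the full gradients. This leaves $w_i$ unchanged and ensures $\norm w\le C$.

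By~\eqref{eq:large} and~\eqref{eq:normal}, the unit vector $u(x):=w/\norm w$ satisfies
\[
\norm{u_i(x)}\le Cr,\qquad\ip{u(x)}{x-z}\ge c\norm{x-z}^2\quad\text{for all }z\in\bbx .
\]
Adding the second inequality for two such points gives $\norm{x-x'}\le C_0\norm{u(x)-u(x')}$ for some constant $C_0$. All vectors $u(x)$ lie within $Cr$ of the unit sphere of the subspace $\{u\;|\;u_i=0\}$. That sphere has dimension $d-n_i-1\le d-n-1$. So the vectors $u(x)$ can be split into $Cr^{-(d-n-1)}$ sets of diameter at most $r/C_0$. Take their preimages, and then the union over $i$.
\end{proof}

\subsection{Counting along a curved constraint}\label{sec:patch}
\begin{lemma}\label{lem:patch}
Under Assumption~\ref{ass}, there is a constant $r_0\in(0,1]$ with the following property. Let $0<r\le r_0$, and let $Y$ be a separated set for the slopes of Lemma~\ref{lem:mult}. Suppose that $\diam Y\le r$, that $\sum_k\lambda_k\le N/r$ on $Y$, and that all points of $Y$ have the same active constraints, at least one of which is curved. Then $Y$ has at most $C(1+r/\eta)^{(d-1)/2}$ elements.
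\end{lemma}
\begin{proof}
Let $x,x'\in Y$. Every constraint active on $Y$ vanishes at both points, so
\begin{equation}\label{eq:tangent}
\ip{\xi(x)}{x-x'}=0,\qquad|\ip{\nabla h_k(x)}{x-x'}|\le\frac M2\norm{x-x'}^2\quad\text{for }k\in J(x).
\end{equation}
Fix a point $x^0\in Y$ and a curved constraint $h$ that is active on $Y$. By~\eqref{eq:large}, $\norm{\nabla h(x^0)}\ge c$. Let $\nu=\nabla h(x^0)/\norm{\nabla h(x^0)}$, and let $y(x)$ be the orthogonal projection of $x-x^0$ onto $\nu^\perp$. By~\eqref{eq:tangent} and the Lipschitz continuity of $\nabla h$, we have $|\ip{\nu}{x-x'}|\le Cr\norm{x-x'}$. Thus, if $r_0$ is small enough,
\[
\norm{x-x'}\le2\norm{y(x)-y(x')}\qquad\text{and}\qquad\ip{\nabla h(x)}{\nu}\ge c .
\]
The second inequality allows us to write $g(x)=q(x)+\tau(x)\nabla h(x)$ with $q(x)\in\nu^\perp$ and $\norm{q(x)},|\tau(x)|\le C$. Applying~\eqref{eq:tangent} at $x$ and at $x'$, we get, for $x\ne x'$ and some constant $C_1$,
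\[
\eta<\ip{p(x)-p(x')}{x-x'}\le\ip{q(x)-q(x')}{y(x)-y(x')}+\frac{C_1}{r}\norm{y(x)-y(x')}^2 .
\]
The right-hand side equals $\ip{b(x)-b(x')}{y(x)-y(x')}$ for $b:=q+C_1y/r$. The vectors $y(x)$ and $b(x)$ lie in the $(d-1)$-dimensional space $\nu^\perp$, with $\norm{y(x)}\le r$ and $\norm{b(x)}\le C$. Lemma~\ref{lem:packing} finishes the proof.
\end{proof}

\subsection{Main results}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and set $\kappa=\max\{d/2,\ d-n-1\}$.
\begin{enumerate}
\item[(a)] We have $S_\epsilon(\bbx)\le C\epsilon^{-\kappa}$. If $\bbx$ is a polytope, then $S_\epsilon(\bbx)\asymp\epsilon^{-d/2}$.
\item[(b)] Let $\bbx=\{x\;|\;h(x)\le0\}$ for one curved function $h$. For each $i$, the linear game with $f_i(x)=-x_{i1}$ and all other costs zero needs $c\epsilon^{-(d-n_i-1)}$ convex sets. Moreover,
\[
S_\epsilon(\bbx)\asymp\epsilon^{-\kappa}.
\]
\end{enumerate}
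\end{theorem}

The lower bound rests on one more lemma, which measures how far a player can move from the midpoint of two boundary points.

\begin{lemma}\label{lem:mid}
Let $h$ be curved, $h(x)=h(z)=0$ and $D=\norm{x-z}>0$. Let $e$ be a unit vector with $e_{-i}=0$. Then
\[
h\Big(\frac{x+z}2+te\Big)\le0\qquad\text{for }t=\frac{\mu D^2}{8(\norm{\nabla_ih(x)}+MD)} .
\]
\end{lemma}
\begin{proof}
At $\bar x=(x+z)/2$ we have $h(\bar x)\le-\mu D^2/8$ and $\norm{\nabla_ih(\bar x)}\le\norm{\nabla_ih(x)}+MD/2$. Since $t\le D$, inequality~\eqref{eq:curved} gives $h(\bar x+te)\le-\mu D^2/8+(\norm{\nabla_ih(x)}+MD)t=0$.
\end{proof}

For $\bbx=\{h\le0\}$ with $h$ curved, we will also use the unit normal $\nu(x)=\nabla h(x)/\norm{\nabla h(x)}$ on $\partial\bbx$. This map is Lipschitz by~\eqref{eq:large}. It is onto the unit sphere, as one sees by maximizing linear functions over $\bbx$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
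(a) Let $\eta=\epsilon/4$ and take the slopes of Lemma~\ref{lem:mult}. Split the equilibria into at most $2^m$ classes according to their active constraints. By Lemma~\ref{lem:cover}, it suffices to bound the separated subsets of each class.

In a class with no active curved constraint, $\ip{p(x)-p(x')}{x-x'}=\ip{g(x)-g(x')}{x-x'}$. Lemma~\ref{lem:packing} gives the bound $C\epsilon^{-d/2}$. Together with Theorem~\ref{thm:base}, this proves the claim on polytopes.

Now consider a class with an active curved constraint. As $\epsilon$ is small, $\delta\le r_0$. Assign to each point $x$ the scale $r\in\{r_0,r_0/2,r_0/4,\dots\}$ for which
\[
r\le\min\{r_0,\max\{a(x),\delta\}\}<2r .
\]
Then $r>\delta/2$ and $\sum_k\lambda_k(x)\le N/r$. If $r<r_0$, then also $a(x)<2r$. Hence the points of scale $r$ can be split into $Cr^{-(d-n-1)}$ sets of diameter at most $r$. This follows from Lemma~\ref{lem:deg} for $r<r_0$ and from the boundedness of $\bbx$ for $r=r_0$. By Lemma~\ref{lem:patch}, a separated set has at most $C(r/\epsilon)^{(d-1)/2}$ points in each of them. Summing over the scales $\delta/2<r\le r_0$ gives the bound
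\begin{equation}\label{eq:sum}
C\sum_r r^{-(d-n-1)}\Big(\frac r\epsilon\Big)^{(d-1)/2}\le C\cdot
\begin{cases}
\epsilon^{-(d-1)/2}&\text{if }d<2n+1,\\
\epsilon^{-(d-1)/2}\log(1/\epsilon)&\text{if }d=2n+1,\\
\epsilon^{-(d-n-1)}&\text{if }d>2n+1.
\end{cases}
\end{equation}
In each case this is at most $C\epsilon^{-\kappa}$.

(b) Let $E=\{x\in\partial\bbx\;|\;\nabla_ih(x)=0\}$. For $x\in E$, inequality~\eqref{eq:curved} gives $K_i(x)=\{x\}$, so $x$ is an equilibrium. The Lipschitz map $\nu$ sends $E$ onto a sphere of dimension $d-n_i-1$. Hence $E$ contains $c\epsilon^{-(d-n_i-1)}$ points with mutual distances $D>8M\epsilon/\mu$. By Lemma~\ref{lem:mid}, player $i$ has regret at least $\mu D/(8M)>\epsilon$ at the midpoint of any two of them. This proves the first claim. For the second, take $n_i=n$ and combine it with Theorem~\ref{thm:base} and part~(a).
\end{proof}

On an ellipsoid, the equilibria of the game in part~(b) have an exact description by polynomial conditions. One might therefore suspect that the exponent $d-n-1$ only reflects the use of convex pieces. The next theorem shows that, in the worst case over constraints with fixed curvature bounds, it does not.

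\begin{theorem}\label{thm:components}
Let $d-n\ge2$. There are a curved quadratic function $h_0$ and piecewise linear, convex, $1$-Lipschitz costs $f$ with the following property. For every $\theta>0$ there is $c>0$ such that, for all small $\epsilon$, there is a curved $C^\infty$ function $h$ with
\[
\min h=-1,\qquad\sup_x\norm{\nabla^2h(x)-\nabla^2h_0(x)}\le\theta,
\]
for which every $\epsilon$-enclosure of the game $f$ on $\{h\le0\}$ has at least $c\epsilon^{-(d-n-1)}$ connected components.
\end{theorem}
\begin{proof}
Assume $n_1=n$. Let $e\in\R^n$ and $e'\in\R^{d-n}$ be the unit vectors that correspond to $x_{11}$ and $x_{21}$. We use the linear coordinates $u=x_1+x_{21}e$ and $y=x_{-1}$. Player $1$ changes $u$ with $y$ fixed, and player $2$ can move in direction $-(e,e')$. Let
\[
h_0=\norm u^2+\norm y^2-1,\qquad f_1=-x_{11}=\ip{y}{e'}-\ip ue,\qquad f_2=\tfrac12\max\{\ip ue,0\},
\]
and let all other costs be zero.

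Fix a $C^\infty$ function $\chi$ on $\R^d$ that equals $1$ near $0$ and is supported in the open unit ball. Set $b=4\epsilon$ and $s=b/\sigma$, where $\sigma\in(0,1]$ is a constant chosen below. Take $cs^{-(d-n-1)}$ unit vectors $y^j\in\R^{d-n}$ with $\ip{y^j}{e'}\ge3/4$ and mutual distances at least $2s$. Define
\[
h(u,y):=\norm{u-be}^2+\norm y^2-1+\big(2b\ip ue-b^2\big)\sum_j\chi\Big(\frac us,\frac{y-y^j}s\Big).
\]
The summands have disjoint supports, on which $\norm u\le s$. So the second derivatives of the last term are bounded by $C(b/s+b^2/s^2)\le C\sigma$. Choose $\sigma$ so small that $h$ is curved and its Hessian, in the original coordinates, is within $\theta$ of that of $h_0$. The point $(be,0)$ is critical for $h$, so $\min h=-1$. Moreover, $h\to h_0$ uniformly on bounded sets as $\epsilon\to0$.

Near $(0,y^j)$ we have $h=h_0$. Thus $h$ and its gradient in $u$ vanish at this point, and the section of player $1$ is a singleton. Also $f_2(0,y^j)=0$. Hence each $(0,y^j)$ is an equilibrium.

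We claim that no $\epsilon$-approximate equilibrium $(u,y)$ satisfies $\norm{y-y^j}=s$. For such a $y$, all terms containing $\chi$ vanish for every $u$. The section of player $1$ is therefore the ball
\[
\norm{u-be}^2\le1-\norm y^2,\qquad\text{where }1-\norm y^2\le2s .
\]
Player $1$ can move to $u=be$, which forces $\ip ue\ge b-\epsilon=3\epsilon$. Thus $f_2(u,y)\ge3\epsilon/2$. Let player $2$ move by $-\frac14(e,e')$. As $\epsilon\to0$, the new point is within $o(1)$ of $(-e/4,\ y^j-e'/4)$, uniformly in $j$ and $(u,y)$. At the latter point,
\[
h_0=\tfrac18-\tfrac12\ip{y^j}{e'}\le-\tfrac14 .
\]
So, for small $\epsilon$, the move is feasible and reduces $f_2$ to zero. Player $2$ thus has regret at least $3\epsilon/2$, which proves the claim.

In any $\epsilon$-enclosure, the component of $(0,y^j)$ is consequently contained in $\{\norm{y-y^j}<s\}$. These sets are pairwise disjoint.
\end{proof}

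Some comments on these theorems follow.

\begin{remark}
If $h$ is curved and $\min h=-1$, then $\{h\le0\}$ lies between concentric balls of radii $\sqrt{2/M}$ and $\sqrt{2/\mu}$. The constants in the proof of Theorem~\ref{thm:main}(a) then depend only on $d$, $\mu$ and $M$. So, for small $\theta$, that upper bound is uniform over the constraints of Theorem~\ref{thm:components}. When $d\ge2n+2$, the two bounds match.
\end{remark}

\begin{remark}
Algorithm~4.8 of~\cite{FHR} outputs an intersection $\bigcap_iX_i$. Each $X_i$ is a union of $k_i$ convex sets, obtained from $k_i$ convex projection problems, and is designed to be an enclosure for the game in which the other players' costs are zero. By Theorem~\ref{thm:main}(b), any extension of this scheme to a curved constraint needs $k_i\ge c\epsilon^{-(d-n_i-1)}$ already for a linear cost. Keeping the intersection unexpanded therefore does not avoid the lower bound.
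\end{remark}

\begin{remark}
We do not use~\cite[Theorem~4.9]{FHR}. The error level $\varepsilon_1+2L\varepsilon_2$ stated there needs a correction that depends on the polytope. Take the triangle with vertices $(0,0)$, $(0,\tau)$, $(1,\tau)$ and the costs $f_1=-x_1$, $f_2=0$. The equilibria form the edge from $(0,0)$ to $(1,\tau)$. If the subproblems are solved exactly and $\tau\le\varepsilon_2$, then adding the $\varepsilon_2$-ball in step~3 returns the whole triangle. However, player $1$ has regret $1$ at $(0,\tau)$.
\end{remark}

\section{Examples}
In Section~\ref{sec:ill} we drop Assumption~\ref{ass}. In Section~\ref{sec:resource} we find the exact order for a whole class of economic games, which includes a version of the pollution control game considered in~\cite{FHR}.

\subsection{Illustrative examples}\label{sec:ill}
For two players with one variable each, the shape of the constraint set does not affect the order.

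\begin{proposition}
If $d=2$, then $S_\epsilon(\bbx)\asymp1/\epsilon$ for every convex body $\bbx$.
\end{proposition}
\begin{proof}
The lower bound is Theorem~\ref{thm:base}. At an interior equilibrium, each $f_i$ has a subgradient $p^i$ with $p^i_i=0$, and it satisfies~\eqref{eq:player}. By Lemmata~\ref{lem:cover} and~\ref{lem:packing}, $C/\epsilon$ pieces cover these equilibria.

As a function of $x_2$, the value $v_1$ is convex and lower semicontinuous on a compact interval, hence continuous. Its oscillation is at most $\diam\bbx$. So this interval splits into $C/\epsilon$ intervals of length at most $\epsilon/4$, on each of which $v_1$ oscillates by at most $\epsilon/2$. Do the same for $v_2$, and form the product grid. The boundary of $\bbx$ consists of four arcs that are monotone in both coordinates, so it is covered by $C/\epsilon$ closed grid rectangles. On the intersection of such a rectangle with $\bbx$, each regret oscillates by at most $\epsilon$. Keep those of these rectangles that contain an equilibrium.
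\end{proof}

The next three examples show that this fails in dimension three. In each of them, $f_1(x)=-x_{11}$ and all other costs are zero.

\begin{example}[Smooth, strictly convex sets]
Let $d\ge3$, $n_1=1$ and
\[
\bbx=\{x\;|\;\phi(x_1)+\norm{x_{-1}}^2\le1\},
\]
where $\phi$ is even and strictly convex with $\phi(0)=0$. All points with $x_1=0$ and $\norm{x_{-1}}=1$ are equilibria. The midpoint of two of them at distance $D$ has $1-\norm{x_{-1}}^2=D^2/4$. Its regret therefore exceeds $\epsilon$ if $D>2\sqrt{\phi(\epsilon)}$. So the game needs
\[
c\,\phi(\epsilon)^{-(d-2)/2}
\]
convex sets. For $\phi(t)=t^{2k}$, the exponent is $k(d-2)$.

Now let $\psi:(0,1]\to[1,\infty)$ be any nonincreasing function. Choose $\phi''$ even, $C^\infty$, positive away from $0$ and at most $\psi^{-2}$ on $(0,1]$. Then $\phi\le\psi^{-2}$ on $(0,1]$, and the game needs $c\,\psi(\epsilon)$ convex sets. Thus the size can grow arbitrarily fast, even for a strictly convex body with $C^\infty$ boundary. It is nevertheless finite for every $\epsilon$: the regret is continuous here, so finitely many small boxes around the compact set of equilibria suffice.
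\end{example}

\begin{example}[Convex quadratic constraints]
Let $d\geq3$, let player $1$ choose $(t_1,\dots,t_{d-2})$, and let player $2$ choose $x_2\in\R^2$, subject to
\[
t_j^2\le t_{j+1}\quad(1\le j<d-2),\qquad t_{d-2}^2+\norm{x_2}^2\le1 .
\]
If $\norm{x_2}=1$, then all $t_j$ must vanish, so these points are equilibria. At the midpoint of two of them at distance $D$, player $1$ can raise $t_1$ to $(D/2)^{1/2^{d-3}}$. So the game needs $c\,\epsilon^{-2^{d-3}}$ convex sets. For quadratic constraints that are convex but not strongly convex, the exponent can thus be exponential in $d$.
\end{example}

\begin{example}[A cone]
Let three players choose one variable each, and let
\[
\bbx=\{x\in\R^3\;|\;x_1\ge0,\ \norm{(x_2-x_1,x_3)}\le1-x_1\}.
\]
For $x_1\le1$, the second constraint reads $2x_1(1-x_2)\le1-x_2^2-x_3^2$. It is a classical source of discontinuous convex value functions. The points $(0,\cos\alpha,\sin\alpha)$ with $0<\alpha<\pi$ are equilibria. At the midpoint of those with angles $\alpha$ and $\beta$, the regret is
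\[
\frac{\sin^2((\alpha-\beta)/2)}{2\sin^2(\alpha/2)+2\sin^2(\beta/2)},
\]
which tends to $1/2$ as $\beta\to0$. For any $\epsilon<1/2$, a rapidly decreasing sequence of angles therefore gives infinitely many equilibria with no pairwise midpoint in $\eNE(f,\bbx)$. No finite union of convex sets, closed or not, satisfies~\eqref{eq:sandwich}.
\end{example}

\subsection{Competition for a shared resource}\label{sec:resource}
Suppose that each player controls one variable and always prefers to increase it. We denote the coordinate vectors by $e^1,\dots,e^N$.

\begin{theorem}\label{thm:monotone}
Let $n_1=\dots=n_N=1$ and let $\bbx=\{h\le0\}$ be a convex body with $h$ curved. Let $f$ be a convex game such that, for some $\gamma>0$ and all $i$,
\[
f_i(x+te^i)\le f_i(x)-\gamma t\qquad\text{whenever }t\ge0\text{ and }x,\,x+te^i\in\bbx .
\]
Then, with constants that may also depend on $\gamma$,
\[
S_\epsilon(f,\bbx)\asymp
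\begin{cases}
\epsilon^{-1/2}&\text{if }N=2,\\
\epsilon^{-1}\log(1/\epsilon)&\text{if }N=3,\\
\epsilon^{-(N-2)}&\text{if }N\ge4.
\end{cases}
\]
The lower bounds hold for arbitrary convex sets.
\end{theorem}
\begin{proof}
A point is an equilibrium if and only if no coordinate can be increased within $\bbx$. Hence $\NE(f,\bbx)=\{x\in\partial\bbx\;|\;\nu(x)\ge0\}$. The curved constraint is active at every equilibrium, so the upper bound is~\eqref{eq:sum} with $d=N$ and $n=1$.

For the lower bound, let $B\ge1$ be a constant to be chosen. Until it is chosen, $c$ and $C$ do not depend on $B$. Let $r$ run through the powers of $1/4$ in $[B\epsilon,1/4]$. The band
\[
Z_r:=\{u\in\R^N\;|\;\norm u=1,\ u\ge0,\ r\le u_1\le2r\}
\]
has surface measure at least $cr$. So we can select at least $cr(Br\epsilon)^{-(N-1)/2}$ of its points with mutual distances at least $\sqrt{Br\epsilon}$. The distance from $Z_r$ to any band of smaller scale is at least $r/2\ge\frac12\sqrt{Br\epsilon}$. For each selected vector, take the point of $\partial\bbx$ with this normal. It is an equilibrium.

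Let $x$ and $z$ be two of these equilibria, and let $r$ be the larger of their scales. Since $\nu$ is Lipschitz, $D=\norm{x-z}\ge c\sqrt{Br\epsilon}\ge cB\epsilon$. Also $|\nabla_1h(x)|\le Cr$. By Lemma~\ref{lem:mid}, player $1$ can increase the first coordinate of the midpoint by at least
\[
c\min\{D^2/r,\ D\}\ge cB\epsilon .
\]
Fix $B$ so large that $\gamma cB>1$. Then no midpoint lies in $\eNE(f,\bbx)$. The number of selected equilibria is at least $c\,\epsilon^{-(N-1)/2}\sum_rr^{(3-N)/2}$, which has the stated order.
\end{proof}

\begin{example}[Pollution control]
Consider the game of~\cite{TZ} with the costs used in~\cite[Section~5.3]{FHR}. Country $i$ chooses emissions $x_i\ge0$ and pays $\frac12(\sum_jx_j)^2-\beta_ix_i$. Assume $\beta_i>\sqrt N$, and rescale the costs so that they are $1$-Lipschitz on the unit ball.

Under the linear cap $\sum_jx_j\le1$, the equilibria form one facet of the feasible set, so a single polytope suffices for every $\epsilon$. Under the quadratic cap $\sum_jx_j^2\le1$, the equilibria form the nonnegative part of the unit sphere. The constraints $x_i\ge0$ change neither the equilibria nor the regrets at nonnegative points, so Theorem~\ref{thm:monotone} applies. For ten countries, this game needs order $\epsilon^{-8}$ convex sets. By comparison, order $\epsilon^{-5}$ pieces suffice for every convex game on any fixed ten-dimensional polytope.
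\end{example}

\begin{thebibliography}{99}

\bibitem{BI}
E.~M. Bronshteyn and L.~D. Ivanov.
\newblock The approximation of convex sets by polyhedra.
\newblock {\em Siberian Mathematical Journal}, 16:852--853, 1975.

\bibitem{DK}
Axel Dreves and Christian Kanzow.
\newblock Nonsmooth optimization reformulations characterizing all solutions of jointly convex generalized {Nash} equilibrium problems.
\newblock {\em Computational Optimization and Applications}, 50:23--48, 2011.

\bibitem{Dudley}
Richard~M. Dudley.
\newblock Metric entropy of some classes of sets with differentiable boundaries.
\newblock {\em Journal of Approximation Theory}, 10:227--236, 1974.

\bibitem{FHR}
Zachary Feinstein, Niklas Hey, and Birgit Rudloff.
\newblock Approximating the set of {Nash} equilibria for convex games.
\newblock arXiv:2310.04176, 2023. Statements and numbering refer to the preprint.

\bibitem{FR23}
Zachary Feinstein and Birgit Rudloff.
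\newblock Characterizing and computing the set of {Nash} equilibria via vector optimization.
\newblock arXiv:2109.14932, 2021.

\bibitem{KSS}
Peter Kirst, Stefan Schwarze, and Oliver Stein.
\newblock A branch-and-bound algorithm for nonconvex {Nash} equilibrium problems.
\newblock {\em SIAM Journal on Optimization}, 34, 2024.

\bibitem{LVZ}
Miles Lubin, Juan~Pablo Vielma, and Ilias Zadik.
\newblock Mixed-integer convex representability.
\newblock {\em Mathematics of Operations Research}, 47, 2022. arXiv:1706.05135.

\bibitem{Minty}
George~J. Minty.
\newblock Monotone (nonlinear) operators in {Hilbert} space.
\newblock {\em Duke Mathematical Journal}, 29:341--346, 1962.

\bibitem{nash1951}
John Nash.
\newblock Non-cooperative games.
\newblock {\em Annals of Mathematics}, 54:286--295, 1951.

\bibitem{NI}
Hukukane Nikaid\^o and Kazuo Isoda.
\newblock Note on non-cooperative convex games.
\newblock {\em Pacific Journal of Mathematics}, 5:807--815, 1955.

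\bibitem{Pirani}
Fahaar~M. Pirani.
\newblock {DC} decompositions and cutting-plane approximation: geometry and complexity.
\newblock arXiv:2609.28319, 2026.

\bibitem{Rock}
R.~Tyrrell Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press, 1970.

\bibitem{rosen65}
Judah~Ben Rosen.
\newblock Existence and uniqueness of equilibrium points for concave $n$-person games.
\newblock {\em Econometrica}, 33(3):520--534, 1965.

\bibitem{TZ}
Mabel Tidball and Georges Zaccour.
\newblock An environmental game with coupling constraints.
\newblock {\em Environmental Modeling \& Assessment}, 10(2):153--158, 2005.

\end{thebibliography}

\end{document}
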